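# Maximum likelihood attains the Cramér–Rao bound in astrometry whenever any estimator does

Claude

*Autonomous unpublished manuscript*

## Abstract

**Context.** On a Poisson detector, the variance of the maximum likelihood (ML) position of a point source has been placed in an interval centred on the Cramér–Rao (CR) bound. The width of that interval has only been assessed numerically, and its derivation leaves out fits that land on a distant noise peak.

**Aims.** We determine when the CR bound is attainable, and whether another estimator can attain it where ML does not.

**Methods.** We expand the cost function instead of the estimator. Gross errors are treated with sharp large-deviation estimates and a second-moment argument.

**Results.** Let $S$ be the signal-to-noise ratio and $L$ the side of the field. The field-averaged mean square error of ML exceeds the CR bound by an amount of order $L^2\Pi$, up to $O(S^{-4}+S^{-3}/L)$, where $\Pi$ is an explicit confusion probability. Every estimator, biased or not, has an excess of at least that order. This holds in any dimension, uniformly for bounded pixel size and bounded source-to-sky contrast. We obtain the critical field size in closed form.

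**Conclusions.** ML attains the field-averaged CR bound if and only if some estimator does. In two dimensions, the logarithm of the critical area is the Chernoff information between the source and blank sky, up to $O(\ln S)$.

**Key words.** Astrometry, Cramér–Rao bound, maximum likelihood, weighted least squares, threshold effect.

## 1. Introduction

The CR bound is the usual benchmark for the precision of a stellar position (Mendez et al. 2013). Lobos et al. (2015) showed that least squares misses it for bright sources. Building on Fessler (1996), Espinosa et al. (2018, hereafter E18) gave bias and variance bounds for a general implicit estimator and applied them to weighted least squares (WLS) and ML. The recent review by Espinosa et al. (2025) rests its account of ML optimality on those bounds.

For a fixed parameter set, the asymptotic efficiency of ML with Poisson data is classical (Kutoyants 1998; Chernoyarov & Kutoyants 2018), by the method of Ibragimov & Khas'minskii (1981). Finite-sample approximations of ML are given by Spokoiny (2012) and Anastasiou & Reinert (2017). These results give sufficient conditions for good behaviour.

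In a large field, ML can prefer a noise peak to the source. This threshold effect is well studied in Gaussian white noise, where the exponential rate of gross errors is known (Wozencraft & Jacobs 1965; Ibragimov & Khas'minskii 1974; Merhav 2010). Error exponents are also known for the Poisson channel when the waveform can be designed (Wyner 1988; Burnashev & Kutoyants 2001). An exponent cannot decide whether some estimator attains the CR bound where ML fails, because the bound is only polynomially small in $S$.

### 1.1. Contribution and organization

We first give a version of the general theorem of E18 that needs no smoothness of the estimator (Theorem 1). From it we prove rates for the bias and variance of WLS and ML, in any dimension and for a broad class of point spread functions (PSFs) (Theorems 2 and 3).

The main result is that the ML bound is matched, within a constant factor, by a lower bound for all estimators (Theorem 4). This gives a necessary and sufficient condition for attaining the CR bound, and a closed-form threshold (Corollaries 1 and 2). The local expansions use classical techniques. To our knowledge, the constant-factor comparison and the threshold for pixelated Poisson data are new.

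Section 2 sets out the model, Sect. 3 the general bound, and Sect. 4 its application to astrometry. Section 5 evaluates the threshold and Sect. 6 concludes. Proofs are in the appendices.

## 2. Preliminaries and background

### 2.1. The estimation problem

Lengths are in units of the PSF width. The source lies at $x_c\in\Theta=[0,L]^d$. Pixels are cubes of side $h$ with centres $x_i\in h\mathbb Z^d$. A finite array records independent counts $I_i\sim\mathrm{Poisson}(\lambda_i(x_c))$, where
$$\lambda_i(\alpha)=Fg_i(\alpha)+B,\qquad g_i(\alpha)=\int_{\text{pixel }i}\phi(x-\alpha)\,dx .$$
The flux $F>0$, background $B>0$ and PSF $\phi$ are known. The contrast $K$ and the signal-to-noise ratio $S$ are defined by
$$K=Fh^d/B,\qquad S^2=F^2h^d/B .$$
Put $r_i=Fg_i/B$ and $a_i=\ln(1+r_i)$. Let $P_\alpha$ be the law of the counts with the source at $\alpha$, and $P_\emptyset$ their law for blank sky. Then
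$$\ell(\alpha)=\ln\frac{dP_\alpha}{dP_\emptyset}=\sum_i\big[I_ia_i(\alpha)-Br_i(\alpha)\big].\tag{1}$$
The estimator $\tau_{ML}$ is any maximizer of $\ell$ on $\Theta$. A bounded field is needed: for a Gaussian PSF, $\ell$ has no maximizer on $\mathbb R^d$ when all counts vanish.

From Sect. 4 onward we assume the following.

* **(H1)** $\phi$ is a probability density of class $C^{d+4}$, and its derivatives of orders $0,\dots,d+4$ are $O((1+|x|)^{-d})$.
* **(H2)** $K\le K_0$, $h\le h_0$ and $L\ge1$.
* **(H3)** For some $c_0>0$, all $\alpha,\alpha'\in\mathbb R^d$ and all $\kappa\in\mathbb R$,
$$\sum_{i\in\mathbb Z^d}B\big(a_i(\alpha)-\kappa a_i(\alpha')\big)^2\ge c_0S^2\min\{1,|\alpha-\alpha'|^2\}.$$
* **(H4)** The array contains every pixel centred within $R+1$ of $\Theta$. Here $R\ge1$ is the least number such that $\phi+|\nabla\phi|\le S^{-6}$ for $|x|\ge R-h_0\sqrt d$.

Gaussian, Moffat and Airy profiles satisfy (H1). The contrast stays bounded as the exposure lengthens, since source and sky counts grow together. We always have $R=O(S^{6/d})$, and $R=O(\sqrt{\ln S})$ for a Gaussian. Condition (H3) says that a shift cannot be imitated by a change of amplitude.

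**Proposition 1.** *For a Gaussian PSF and any $K_0,h_0$, (H3) holds with one constant $c_0$ for all $K\le K_0$ and $h\le h_0$. The same is true for any PSF satisfying (H1), provided $h_0$ is small enough in terms of $\phi$ and $K_0$.*

The constants $c,C>0$ may change from line to line. They depend only on $d,\phi,K_0,h_0,c_0$, and for WLS on a lower bound for the weights. We assume $S\ge S_0$, where $S_0$ has the same dependence. **No constant depends on $L$ or on the number of pixels.**

### 2.2. The Cramér–Rao bound

The Fisher matrix and the CR bound are
$$\mathcal I(x_c)=\sum_i\lambda_i\,\nabla a_i\nabla a_i^T\Big|_{x_c},\qquad\sigma_{CR}^2=\operatorname{tr}\mathcal I(x_c)^{-1}.$$
Under (H1)–(H4), $\sigma_{CR}^2$ is of order $S^{-2}$. We write $\mathrm{MSE}(\tau)=\mathbb E_{x_c}|\tau-x_c|^2$ and $\mathrm{Var}(\tau)=\mathbb E_{x_c}|\tau-\mathbb E_{x_c}\tau|^2$. A bar denotes the average over $x_c\in\Theta$.

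### 2.3. The earlier bounds

For $d=1$, E18 bound the bias by a quantity $\epsilon$ and the variance by $\sigma^2\pm\beta$, with $\sigma^2=\sigma_{CR}^2$ for ML. Both $\epsilon$ and $\beta$ involve expectations of second derivatives of the estimator with respect to the counts, and no estimate of their size is proved. The derivation requires the estimator to be twice differentiable between the mean data and the observed data. This fails when the global optimum jumps to another peak.

## 3. Bounding an implicit estimator through its cost function

Let $\tau_J$ be a measurable minimizer over $\Theta$ of a random cost $J(\alpha)$, and put $u=\tau_J-x_c$. Suppose that $J$ is $C^4$ on a closed ball of radius $\delta$ about $x_c$, contained in $\Theta$. Suppose also that $\mathbb E\nabla J(x_c)=0$ and that $H=\mathbb E\nabla^2J(x_c)$ is invertible. With $\psi(v)=v-H^{-1}\nabla J(x_c+v)$, define
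$$Z=\psi(0),\quad W=\nabla\psi(0),\quad T=\tfrac12\mathbb E\nabla^2\psi(0),\quad V=\|\tfrac12\nabla^2\psi(0)-T\|,\quad Y=\tfrac16\sup_{|v|\le\delta}\|\nabla^3\psi(v)\|,$$
where the norms are operator norms. Further, set
$$M=\|T\|+V+\delta Y,\qquad Q=WZ+T[Z,Z],\qquad q=P(\|W\|+\delta M>\tfrac12),$$
$$e_1=2\|W\||Z|+4M|Z|^2,\qquad e_2=(\|W\|+3\|T\||Z|)e_1+4V|Z|^2+8Y|Z|^3 .$$
None of these quantities involves $\tau_J$. Finally, let $\Omega_k=\mathbb E[|u|^k\mathbf 1\{|u|\ge\delta\}]$ for $k=0,1,2$.

**Theorem 1.** *Assume that the following quantities are finite: $\sigma_J^2=\mathbb E|Z|^2$,*
$$\epsilon_J=\mathbb Ee_1+\Omega_1+\delta q+\sigma_J\sqrt{\Omega_0+q},$$
$$\beta_J=2|\mathbb E\,Z\cdot Q|+\mathbb E(e_1^2+2|Z|e_2)+\Omega_2+\delta^2q+\sqrt{(\Omega_0+q)\,\mathbb E(|Z|^2+2|Z||Q|)^2}.$$
*Then $|\mathbb E\tau_J-x_c|\le\epsilon_J$ and $|\mathrm{MSE}(\tau_J)-\sigma_J^2|\le\beta_J$. In particular,*
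$$\sigma_J^2-\beta_J-\epsilon_J^2\le\mathrm{Var}(\tau_J)\le\sigma_J^2+\beta_J .$$

For WLS and ML, $\sigma_J^2$ is the nominal variance of E18. For ML in their one-dimensional setting, the estimator can also be removed from $\Omega_k$, for all parameter values.

**Proposition 2.** *Let $d=1$ and $J=-\ell$, with $\phi$ smooth and $F,B,h$ arbitrary. Put $\mu_i=\sqrt{\lambda_i(\alpha)\lambda_i(x_c)}$ and*
$$\mathcal H(\alpha)=\tfrac12\sum_i\Big(\sqrt{\lambda_i(\alpha)}-\sqrt{\lambda_i(x_c)}\Big)^2,\qquad \nu(\alpha)=\sum_i\mu_ia_i'(\alpha)^2+\Big(\sum_i(\mu_i-\lambda_i(\alpha))a_i'(\alpha)\Big)^2 .$$
*Then*
$$\Omega_k\le\delta^k\sum_\pm e^{-\mathcal H(x_c\pm\delta)}+\int_{\alpha\in\Theta,\ |\alpha-x_c|\ge\delta}|\alpha-x_c|^ke^{-\mathcal H(\alpha)}\Big(\frac k{|\alpha-x_c|}+\frac{\sqrt{\nu(\alpha)}}2\Big)d\alpha .$$

Both results are proved in Appendix A.

## 4. Application to astrometry

Let $z>0$ be the distance from $x_c$ to the boundary of $\Theta$.

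### 4.1. Bounding the variance of the WLS estimator

Let $\tau_{WLS}$ minimize $J=\sum_iw_i(I_i-\lambda_i(\alpha))^2$ on $\Theta$, with fixed weights $0<w_0\le w_i\le1$. Write $\sigma_{WLS}^2$ for the corresponding $\sigma_J^2$.

**Theorem 2.** *Under (H1)–(H4),*
$$|\mathbb E\tau_{WLS}-x_c|\le C\big(S^{-2}+S^{-1}e^{-cS^2z^2}+L^{d+1}e^{-cS^2}\big),$$
$$|\mathrm{Var}(\tau_{WLS})-\sigma_{WLS}^2|\le C\big(S^{-4}+S^{-2}e^{-cS^2z^2}+L^{d+2}e^{-cS^2}\big).$$

The proof is in Appendix B.

### 4.2. Bounding the variance of the ML estimator

For ML the contribution of gross errors can be identified sharply. Let $\ell_R(\alpha)$ be the sum (1) taken over the aperture $\{i:|x_i-\alpha|\le R\}$. The false-alarm probability
$$p_\alpha(t)=P_\emptyset(\ell_R(\alpha)\ge t)$$
is $h\mathbb Z^d$-periodic in $\alpha$. Let $p(t)$ be its average over one pixel, and define
$$\Pi=\int_{-\infty}^{\infty}e^tp(t)\min\{1,Np(t)\}\,dt,\qquad N=(LS)^d .\tag{2}$$
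Since $\int e^tp(t)\,dt=1$, we have $\Pi\le1$. The expression has the form of the random-coding union bound (Polyanskiy et al. 2010), with $N$ blank patches competing against the source.

To evaluate it, set
$$D_\alpha(s)=\sum_{i\in\mathbb Z^d}\big[s\lambda_i(\alpha)+(1-s)B-\lambda_i(\alpha)^sB^{1-s}\big],\qquad
\mathcal E=\min_\alpha\max_{1/2\le s\le1}\frac{D_\alpha(s)-(1-s)\,d\ln L}{s}.\tag{3}$$
This is an exponent of the type introduced by Gallager (1965), taken at the least favourable position within a pixel.

**Proposition 3.** *Under (H1)–(H4), $S^{-C}e^{-\mathcal E}\le\Pi\le S^Ce^{-\mathcal E}$.*

**Theorem 3.** *Under (H1)–(H4), $P_{x_c}(|\tau_{ML}-x_c|>3R)\le S^Ce^{-\mathcal E}$, and*
$$|\mathbb E\tau_{ML}-x_c|\le C\big(S^{-2}+S^{-1}e^{-cS^2z^2}\big)+S^CLe^{-\mathcal E},$$
$$|\mathrm{Var}(\tau_{ML})-\sigma_{CR}^2|\le C\big(S^{-4}+S^{-2}e^{-cS^2z^2}\big)+S^CL^2e^{-\mathcal E}.$$
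*The last bound also holds with MSE in place of Var. Moreover, with $\eta=S^{-4}+S^{-3}/L$,*
$$\overline{\mathrm{MSE}}(\tau_{ML})\le\overline{\sigma_{CR}^2}+CL^2\Pi+C\eta .\tag{4}$$

Both results are proved in Appendix C.

### 4.3. Bounding the error of every estimator

**Theorem 4.** *Under (H1)–(H4), every estimator $\tau$, biased or not, satisfies*
$$\overline{\mathrm{MSE}}(\tau)\ge\overline{\sigma_{CR}^2}+cL^2\Pi-C\eta .\tag{5}$$

Up to $O(\eta)$, the excess of ML over the CR bound is therefore within a constant factor of the smallest possible excess, for every field size.

**Corollary 1.** *Consider configurations satisfying (H1)–(H4) with $d,\phi,K_0,h_0,c_0$ fixed and $S\to\infty$. The following are equivalent:*

1. $\overline{\mathrm{MSE}}(\tau_{ML})/\overline{\sigma_{CR}^2}\to1$;
2. *some sequence of estimators has* $\limsup\overline{\mathrm{MSE}}(\tau)/\overline{\sigma_{CR}^2}\le1$;
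3. $S^2L^2\Pi\to0$.

**Corollary 2.** *Define the critical field size $L_*$ by*
$$\ln L_*=\min_\alpha\max_{1/2\le s\le1}\frac{D_\alpha(s)}{2s+d(1-s)} .\tag{6}$$

1. *If $L\le S^{-C}L_*$ and $z\ge C\sqrt{\ln S}/S$, the bias of ML is $O(S^{-2})$ and $\mathrm{Var}(\tau_{ML})=\sigma_{CR}^2(1+O(S^{-2}))$.*
2. *If $L\ge S^CL_*$, every estimator has $\overline{\mathrm{MSE}}(\tau)\ge1$. Its root mean square error is then at least the PSF width.*

Theorem 4 and the corollaries are proved in Appendix D.

## 5. Analysis of the threshold

### 5.1. Two-dimensional detectors

For $d=2$ the denominator in (6) equals 2. The function $D_\alpha$ is concave, and
$$D_\alpha'(1/2)=\sum_iB\big[r_i-\sqrt{1+r_i}\,\ln(1+r_i)\big]\ge0 .$$
Hence
$$\ln L_*^2=\min_\alpha\max_{0\le s\le1}D_\alpha(s).$$
This is the Chernoff information between the source and blank sky, at the least favourable position within a pixel.

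### 5.2. Sky-dominated sources

Let $\varrho^2=\min_\alpha\sum_iF^2g_i(\alpha)^2/B$ be the squared matched-filter signal-to-noise ratio. Expanding (3) in $r_i$ gives $D_\alpha(s)=\frac12s(1-s)(1+O(K))\sum_iBr_i^2$. Therefore
$$\ln L_*=\frac{\varrho^2}{12}(1+O(K))\quad(d=1),\qquad\ln L_*=\frac{\varrho^2}{16}(1+O(K))\quad(d=2).$$
The first value agrees with the known white-noise threshold (see Merhav 2010).

For $d=2$, the exponent $\mathcal E$ becomes positive at $\varrho^2\approx4\ln L$, whereas the CR bound requires $\varrho^2\approx16\ln L$. To leading order, attaining the bound takes twice the signal-to-noise ratio that suffices to find the source.

### 5.3. Bright sources

At fixed $h$, the ratio $D_\alpha(s)/F$ increases to $s$ as $K\to\infty$, for each $s\in[1/2,1)$. The convergence is uniform in $\alpha$ by Dini's theorem, so $(\ln L_*)/F\to1/2$. A union bound over pairs of positions corresponds to $s=1/2$ and gives only $1/(d+2)$. At large fixed contrast, that bound underestimates $L_*$ by an exponential factor.

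## 6. Summary, conclusions, and outlook

ML has relative excess variance $O(S^{-2})$ in fields up to the exponentially large size (6), within a power of $S$. Where ML stops attaining the field-averaged CR bound, every other estimator stops as well.

Theorem 1 and Proposition 2 have explicit constants and no restriction on contrast or pixel size. The constants in Theorems 2–4 have not been evaluated. They depend on $K_0$ and $h_0$, so those theorems are not uniform as $F\to\infty$ at fixed $B$ and $h$, or under arbitrarily severe undersampling. These limits, and the case of unknown flux, remain to be studied.

## Appendix A: Proof of Theorem 1

For $|v|\le\delta$, Taylor's formula gives
$$|\psi(v)-Z-Wv-T[v,v]|\le V|v|^2+Y|v|^3 .$$
Let $\mathcal G=\{|u|<\delta,\ \|W\|+\delta M\le\frac12\}$. On $\mathcal G$ the minimizer is interior, so $u=\psi(u)$ and
$$|u-Z|\le\|W\||u|+M|u|^2\le|u|/2 .$$
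Thus $|u|\le2|Z|$ and $|u-Z|\le e_1$. Since $|T[u,u]-T[Z,Z]|\le3\|T\||Z|e_1$, we also get $|u-Z-Q|\le e_2$. Consequently, on $\mathcal G$,
$$\big||u|^2-|Z|^2-2Z\cdot Q\big|=\big||u-Z|^2+2Z\cdot(u-Z-Q)\big|\le e_1^2+2|Z|e_2 .$$

On the complement we use $P(\mathcal G^c)\le\Omega_0+q$ and $\mathbb E[|u|^k\mathbf 1_{\mathcal G^c}]\le\Omega_k+\delta^kq$. The terms $|Z|$ and $|Z|^2+2|Z||Q|$ are bounded there by Cauchy–Schwarz. Taking expectations of $u-Z$ and of $|u|^2-|Z|^2-2Z\cdot Q$, with $\mathbb EZ=0$, proves the theorem. ∎

### A.1. Proof of Proposition 2

We use the square root of the likelihood ratio, following Ibragimov & Khas'minskii (1981). Let $y(\alpha)=e^{(\ell(\alpha)-\ell(x_c))/2}$. Since $y(\tau_{ML})\ge1$,
$$\Omega_k\le\mathbb E\sup\{|\alpha-x_c|^ky(\alpha):\alpha\in\Theta,\ |\alpha-x_c|\ge\delta\}.$$
On each side of $x_c$, bound the supremum by the value at $x_c\pm\delta$ plus the integral of the absolute derivative. The measure $y(\alpha)\,dP_{x_c}$ is $e^{-\mathcal H(\alpha)}$ times the product Poisson law with means $\mu_i$. Under that law, $\ell'(\alpha)=\sum_i(I_i-\lambda_i(\alpha))a_i'(\alpha)$ has second moment $\nu(\alpha)$. Hence $\mathbb Ey=e^{-\mathcal H}$ and $\mathbb E|y'|\le\frac12e^{-\mathcal H}\sqrt\nu$. ∎

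## Appendix B: Proof of Theorem 2

We treat WLS and ML together.

### B.1. Basic estimates

Write $r_i(\alpha)=KG(x_i-\alpha)$, where $G$ is $\phi$ averaged over a pixel. Then $\sum_{i\in\mathbb Z^d}h^dG(x_i-\alpha)=1$ and $BK^2=S^2h^d$. By (H1) and (H2), $\lambda_i\le CB$, and for multi-indices $|\gamma|\le d+4$,
$$|\partial^\gamma r_i|+|\partial^\gamma a_i|\le C,\qquad\sum_{i\in\mathbb Z^d}B\big(|\partial^\gamma r_i|^2+|\partial^\gamma a_i|^2\big)\le CS^2 .\tag{B.1}$$
Outside the aperture of $\alpha$ we have $G+|\nabla G|\le S^{-6}$. Also $\sum h^d|\nabla G|^{3/2}\le C$. Over the pixels outside the aperture, therefore,
$$\max r_i\le CS^{-6},\qquad\sum Br_i^2\le S^{-4},\qquad\sum B|\nabla r_i|^2\le C/S .\tag{B.2}$$
The same bounds hold for $a_i$.

By (H4) and the convexity of $\Theta$, the pixels missing from the array contribute at most $CS^{-1}\min\{1,|\alpha-\alpha'|^2\}$ to the sum in (H3) when $\kappa=1$ and $\alpha,\alpha'\in\Theta$. Summing over the array alone thus gives
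$$\sum_iB(a_i(\alpha)-a_i(\alpha'))^2\ge cS^2\min\{1,|\alpha-\alpha'|^2\}.\tag{B.3}$$

Up to a positive factor and a term free of $\alpha$, both costs have the form $-J=X+m$, where
$$X(\alpha)=\sum_i(I_i-\lambda_i(x_c))f_i(\alpha).$$
For WLS, $f_i=w_ir_i$ and $m(\alpha)=-\frac12\sum_iw_iB(r_i(\alpha)-r_i(x_c))^2$. For ML, $f_i=a_i$ and $m(\alpha)=-\sum_i\lambda_i(x_c)(e^{y_i}-1-y_i)$, where $y_i=a_i(\alpha)-a_i(x_c)$ is bounded. In both cases $\nabla m=\sum_iB(r_i(x_c)-r_i(\alpha))\nabla f_i(\alpha)$. From (B.1) and (B.3),
$$m(x_c)=0,\qquad m(\alpha)\le-cS^2\min\{1,|\alpha-x_c|^2\}\ \text{ on }\Theta,\qquad|\partial^\gamma m|\le CS^2\ \ (1\le|\gamma|\le4).\tag{B.4}$$
In particular $H=-\nabla^2m(x_c)\ge cS^2\,\mathrm{Id}$. For ML, $H=\mathcal I(x_c)$ and $\sigma_J^2=\sigma_{CR}^2$.

For a unit cube $\mathcal C$, let $\xi(\mathcal C)=\max_{|\gamma|\le4}\sup_{\mathcal C}|\partial^\gamma X|$. Applying $\sup|f|\le\int|f|+\int|f'|$ in each coordinate gives
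$$\xi(\mathcal C)\le\sum_{|\gamma|\le d+4}\int_{\mathcal C}|\partial^\gamma X| .$$
By the Poisson moment generating function and (B.1), $\mathbb Ee^{y\partial^\gamma X(\alpha)}\le e^{Cy^2S^2}$ for bounded $y$. Jensen's inequality then gives $\mathbb Ee^{y\xi(\mathcal C)}\le2e^{Cy^2S^2}$ for $0\le y\le1$. Hence
$$P(\xi(\mathcal C)\ge x)\le2e^{-c\min\{x^2/S^2,\,x\}},\qquad\mathbb E\,\xi(\mathcal C)^k\le C_kS^k .\tag{B.5}$$

### B.2. The local bounds

**Lemma 1.** *For WLS and ML, let $P_{\rm out}=P_{x_c}(|u|>3R)$. Then $P_{\rm out}\le CL^de^{-cS^2}$, and*
$$|\mathbb Eu|\le C\big(S^{-2}+S^{-1}e^{-cS^2z^2}+LP_{\rm out}\big),$$
$$|\mathrm{MSE}-\sigma_J^2|+|\mathrm{Var}-\sigma_J^2|\le C\big(S^{-4}+S^{-2}e^{-cS^2z^2}+L^2P_{\rm out}\big).$$

*Proof.* Let $\xi$ refer to the unit cube centred at $x_c$. Apply Theorem 1 with $\delta=\min\{z,\delta_0\}$, where $\delta_0\le1/2$ is a small constant. By (B.4),
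$$|Z|,\ \|W\|,\ V\le C\xi/S^2,\qquad\|T\|\le C,\qquad Y\le C(1+\xi/S^2).$$
Then (B.5) gives $q\le2e^{-cS^2}$, $\mathbb Ee_1\le CS^{-2}$, and
$$\mathbb E(e_1^2+2|Z|e_2)+\mathbb E(|Z|^2+2|Z||Q|)^2\le CS^{-4}.$$

The quantity $\mathbb E\,Z\cdot Q$ is a sum of boundedly many third moments of derivatives of $X$ at $x_c$, with coefficients $O(S^{-6})$. Each moment equals $\sum_i\lambda_i\,\partial^\gamma f_i\,\partial^{\gamma'}f_i\,\partial^{\gamma''}f_i$, which is $O(S^2)$. So $|\mathbb E\,Z\cdot Q|\le CS^{-4}$.

It remains to bound $\Omega_k$. Optimality gives $X(\tau_J)-X(x_c)\ge-m(\tau_J)$. If $|u|\le1/2$, this forces $|u|\le C\xi/S^2$. If $|u|>1/2$ and $\tau_J$ lies in a given unit cube $\mathcal C$, it forces $\xi+\xi(\mathcal C)\ge cS^2$, which has probability at most $4e^{-cS^2}$. Covering $\Theta$ by unit cubes gives the bound on $P_{\rm out}$. Covering the ball of radius $3R\le S^C$ gives
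$$\Omega_k\le CS^{-k}e^{-cS^2\delta^2}+Ce^{-cS^2}+CL^kP_{\rm out}.$$
Insert these estimates in Theorem 1, using $2S^{-k}\sqrt{P_{\rm out}}\le S^{-2k}+P_{\rm out}$ for $k=1,2$. ∎

Theorem 2 is the WLS case of the lemma.

### B.3. Proof of Proposition 1

Let $e_\alpha(x)=K^{-1}\ln(1+KG(x-\alpha))$, with inner product $\langle e,e'\rangle=h^d\sum_{i\in\mathbb Z^d}e(x_i)e'(x_i)$. Extend these definitions continuously to $K=0$ and to $h=0$, where the sum becomes an integral. By (H1), the inner products of these functions and of their first derivatives are continuous in all parameters. By periodicity and compactness, $\|e_\alpha\|$ is bounded above and away from zero. It therefore suffices to bound the Gram determinant of $e_\alpha,e_{\alpha+v}$ below by $c\min\{1,|v|^2\}$.

Suppose the ratio tends to zero along a sequence. For the second assertion we may take $h\to0$. After lattice translations and passage to a subsequence, $K,h,\alpha$ converge, and $v$ either converges or tends to infinity.

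If $|v|\to\infty$, then $\langle e_\alpha,e_{\alpha+v}\rangle\to0$, a contradiction. If the limit of $v$ is nonzero, the limiting $e_{\alpha+v}$ is a multiple of $e_\alpha$. If $v\to0$, we may assume $v/|v|\to\hat v$. Replacing $e_{\alpha+v}$ by $(e_{\alpha+v}-e_\alpha)/|v|$ shows that $\hat v\cdot\nabla e_\alpha$ is a multiple of $e_\alpha$ in the limit.

When the limiting $h$ is zero, the Fourier transform rules out both relations for a nonzero function in $L^2(\mathbb R^d)$. When it is positive and the PSF is Gaussian, $\nabla\ln G(x)=-x+O(h)$ and $G\to0$ at infinity. Both $e_{\alpha+v}/e_\alpha$ and $\hat v\cdot\nabla e_\alpha/e_\alpha$ are then unbounded on the lattice, again a contradiction. ∎

## Appendix C: Proof of Theorem 3

### C.1. False-alarm probabilities

For $0\le s\le3$, the summands of $D_\alpha(s)$ and $D_\alpha'(s)$ are $O(Br_i^2)$, and their $\alpha$-gradients are $O(Br_i|\nabla r_i|)$. Both sums are therefore $O(S^2)$ and $CS^2$-Lipschitz in $\alpha$. By (B.2), restricting them to the aperture changes them by $O(S^{-4})$.

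In Appendices C.1, C.2 and D.1, $D_\alpha$ denotes the restricted sum, so that $\mathbb E_\emptyset e^{s\ell_R(\alpha)}=e^{-D_\alpha(s)}$. Markov's inequality gives
$$p_\alpha(t)\le e^{-D_\alpha(s)-st}\qquad(0\le s\le3).\tag{C.1}$$

Let $\tilde a_i$ equal $a_i$ in the aperture and zero outside it. Let $P_{\alpha,s}$ have density $e^{s\ell_R(\alpha)+D_\alpha(s)}$ with respect to $P_\emptyset$. Under this law the counts are independent Poisson with means $Be^{s\tilde a_i(\alpha)}$. The statistic $\ell_R(\alpha)$ has mean $t_\alpha(s)=-D_\alpha'(s)$ and variance $t_\alpha'(s)$. By (B.1), (B.2) and (H3) with $\kappa=0$,
$$cS^2\le t_\alpha'(s)\le CS^2 .$$

We use the Berry–Esseen inequality for Poisson sums (e.g. Korolev & Shevtsova 2012). If the $I_i$ are independent Poisson with means $\mu_i$, the distribution function of the standardized sum $\sum b_iI_i$ differs from the normal one by at most $\sum\mu_i|b_i|^3/(\sum\mu_ib_i^2)^{3/2}$. For bounded $b_i$ and variance of order $S^2$, the error is at most $C/S$. The next lemma combines this with the tilting method of Bahadur & Ranga Rao (1960).

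**Lemma 2.** *Let $s,s'\in[1/4,3]$.*

*(a) If $|t-t_\alpha(s)|\le S$, then $p_\alpha(t)\ge cS^{-1}e^{-D_\alpha(s)-st}$.*

*(b) If $t=t_\alpha(s)=t_{\alpha'}(s')$, then*
$$P_\emptyset\big(\ell_R(\alpha)\ge t,\ \ell_R(\alpha')\ge t\big)\le C\sqrt{p_\alpha(t)p_{\alpha'}(t)}\;e^{-cS^2\min\{1,|\alpha-\alpha'|^2\}} .$$

*Proof.* (a) For a large constant $A$, Berry–Esseen gives $P_{\alpha,s}(t\le\ell_R(\alpha)\le t+A)\ge1/S$. On this event, $dP_\emptyset/dP_{\alpha,s}\ge e^{-D_\alpha(s)-s(t+A)}$.

(b) Put $U=(s\ell_R(\alpha)+s'\ell_R(\alpha'))/2$ and $x=(s+s')t/2$. The event in question implies $U\ge x$. Direct calculation gives
$$\mathbb E_\emptyset e^U=e^{-D_\alpha(s)/2-D_{\alpha'}(s')/2-\mathcal H},\qquad\mathcal H=\tfrac12\sum_iB\big(e^{s\tilde a_i(\alpha)/2}-e^{s'\tilde a_i(\alpha')/2}\big)^2 .$$
By (H3) with $\kappa=s'/s$, and (B.2),
$$\mathcal H\ge\tfrac18\sum_iB(s\tilde a_i(\alpha)-s'\tilde a_i(\alpha'))^2\ge cS^2\min\{1,|\alpha-\alpha'|^2\}-C .$$
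Under the law with density proportional to $e^U$, the variable $U$ is a shifted Poisson sum with bounded coefficients and variance of order $S^2$. Every unit interval thus has probability at most $C/S$. Summing over the intervals $[x+k,x+k+1)$, $k\ge0$, yields
$$P_\emptyset(U\ge x)\le CS^{-1}e^{-x}\,\mathbb E_\emptyset e^U .$$
Now apply (a) at $\alpha$ and at $\alpha'$. ∎

### C.2. Proof of Proposition 3

Write $\Psi(t,y)=e^ty\min\{1,Ny\}$, so that $\Pi=\int\Psi(t,p(t))\,dt$. The function $\Psi$ increases in $y$, and
$$\Psi(t,ky)\le\max\{k,k^2\}\Psi(t,y)\qquad(k>0).\tag{C.2}$$
Define
$$\chi_\alpha(s)=e^{-D_\alpha(s)-st_\alpha(s)},\qquad\Phi_\alpha(s)=\Psi(t_\alpha(s),\chi_\alpha(s)),\qquad E_\alpha(s)=\frac{D_\alpha(s)-(1-s)\ln N}s .$$
Then $\inf_\alpha\max_{1/2\le s\le1}E_\alpha(s)=\mathcal E+O(\ln S)$. Also $0\le\mathcal E\le CS^2$.

*Upper bound.* For $s\in[1/2,1]$ put $\rho=(1-s)/s\in[0,1]$. By (C.1),
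$$\Psi(t,p_\alpha(t))\le e^tN^\rho p_\alpha(t)^{1/s}\le e^{-E_\alpha(s)} .$$
Let $p^*=\sup_\alpha p_\alpha$. It follows that $\Psi(t,p^*(t))\le S^Ce^{-\mathcal E}$ for all $t$. Moreover $p^*(t)\le\min\{1,e^{CS^2-2t}\}$, so for a large constant $C_1$,
$$\int_{|t|>C_1S^2}e^tp^*(t)\,dt\le e^{-S^2-\mathcal E}.\tag{C.3}$$
Therefore
$$\Pi\le\int\Psi(t,p^*(t))\,dt\le S^Ce^{-\mathcal E}.\tag{C.4}$$

*Lower bound.* Fix $\alpha$ and $s\in[1/4,3]$, and put $t=t_\alpha(s)$. For $\alpha'$ in the cube of side $S^{-2}$ about $\alpha$, both $D_{\alpha'}(s)-D_\alpha(s)$ and $t_{\alpha'}(s)-t$ are $O(1)$. Lemma 2(a) and periodicity give $p(t)\ge cS^{-2d-1}\chi_\alpha(s)$. Since $p$ is non-increasing, integration over $(-\infty,t]$ gives $\Pi\ge\Psi(t,p(t))$. By (C.2),
$$\Phi_\alpha(s)\le S^C\Pi\qquad(1/4\le s\le3).\tag{C.5}$$

Now let $s$ maximize $E_\alpha$ on $[1/2,1]$. We have $E_\alpha'(s)=s^{-2}\ln(N\chi_\alpha(s))$. So $N\chi_\alpha(s)$ equals 1 if $s$ is interior, is at most 1 if $s=1/2$, and is at least 1 if $s=1$. In each case $\min\{1,N\chi_\alpha(s)\}=(N\chi_\alpha(s))^\rho$, whence $\Phi_\alpha(s)=e^{-E_\alpha(s)}$. Taking the supremum over $\alpha$ in (C.5) finishes the proof. ∎

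We will also need, for a constant $C_2$,
$$\Pi\ge e^{-CS^2}\ \text{ for all }L,\qquad\Pi\ge\tfrac12\ \text{ if }L\ge e^{C_2S^2}.\tag{C.6}$$
The first bound follows from $\mathcal E\le CS^2$. The second follows from
$$1-\Pi\le\int e^tp\,\mathbf 1\{p<1/N\}\,dt\le N^{-1/4}\int e^tp^{3/4}\,dt\le N^{-1/4}e^{CS^2}.$$

### C.3. Gross errors of ML

Let $\Theta^+$ be the 1-neighbourhood of $\Theta$, and let $\alpha\in\Theta^+$. Under $P_{x_c}$, the mean of $\ell(\alpha)-\ell_R(\alpha)$ is the sum of
$$B\big[a_i(\alpha)-r_i(\alpha)+r_i(x_c)a_i(\alpha)\big]$$
over the array pixels outside the aperture. Under $P_\emptyset$ the last term is absent. By (B.1), (B.2) and Cauchy–Schwarz, the mean is $O(1/S)$. The variance is $O(S^{-4})$ and the coefficients are $O(S^{-6})$. Bernstein's inequality gives, under either law,
$$P\big(|\ell(\alpha)-\ell_R(\alpha)|>1\big)\le2e^{-cS^4}.\tag{C.7}$$

**Lemma 3.** *Let $\Pi(x_c)=\int e^tp_{x_c}(t)\min\{1,Np(t)\}\,dt$. For ML, $P_{\rm out}\le C(\Pi(x_c)+\Pi)$.*

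*Proof.* By (C.6) we may assume $L\le e^{C_2S^2}$. Let $4v_0$ be the volume of a ball of radius $1/S$. Consider three conditions:

1. $\|\nabla^2\ell\|\le C_3S^2$ on $\Theta^+$;
2. $|\ell(x_c)-\ell_R(x_c)|\le1$;
3. the set of $\alpha\in\Theta^+$ with $|\ell(\alpha)-\ell_R(\alpha)|>1$ has volume at most $v_0$.

For large $C_3$, the first fails with probability at most $CL^de^{-cC_3S^2}$, by (B.4) and (B.5). The other two fail with probability at most $CNe^{-cS^4}$, by (C.7) and Markov's inequality. By (C.6), these probabilities sum to at most $\Pi$ once $C_3$ and $S_0$ are large.

Suppose that all three conditions hold and $|u|>3R$. Consider the ball of radius $1/S$ about $\tau_{ML}$. On at least half of it, $\nabla\ell(\tau_{ML})\cdot(\alpha-\tau_{ML})\ge0$, and there
$$\ell(\alpha)\ge\ell(\tau_{ML})-C_3/2\ge\ell(x_c)-C_3/2 .$$
With $C_4=C_3/2+2$, the set
$$\mathcal A=\{\alpha\in\Theta^+:\ |\alpha-x_c|>2R,\ \ell_R(\alpha)\ge\ell_R(x_c)-C_4\}$$
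therefore has volume at least $v_0$. Changing measure to $P_\emptyset$ and using condition 2,
$$P_{\rm out}\le\Pi+e\,\mathbb E_\emptyset\big[e^{\ell_R(x_c)}\mathbf 1\{|\mathcal A|\ge v_0\}\big].$$

Points more than $2R$ apart have disjoint apertures. Given $\ell_R(x_c)=y$, the expected volume of $\mathcal A$ is thus at most $CL^dp(y-C_4)$. The conditional probability of $|\mathcal A|\ge v_0$ is then at most $C\min\{1,Np(y-C_4)\}$. Because $p$ is non-increasing,
$$e^y\min\{1,Np(y-C_4)\}\le e^{C_4}\int_{-\infty}^ye^t\min\{1,Np(t)\}\,dt .$$
At $y=\ell_R(x_c)$, the last integral has $P_\emptyset$-expectation $\Pi(x_c)$. ∎

By (C.4), $\Pi(x_c)+\Pi\le S^Ce^{-\mathcal E}$. Lemmas 1 and 3 now give the pointwise claims of Theorem 3. The field average of $\Pi(x_c)$ is at most $C\Pi$, by periodicity. That of $e^{-cS^2z^2}$ is at most $C/(LS)$. This proves (4). ∎

## Appendix D: Proof of Theorem 4

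### D.1. Restricting the levels

Call $\alpha$ *admissible at level $t$* if $t_\alpha(1/4)\le t\le t_\alpha(3)$. Let $\tilde p(t)$ be the pixel average of $p_\alpha(t)\mathbf 1\{\alpha\text{ admissible at }t\}$. We claim that
$$\int\Psi(t,\tilde p(t))\,dt\ge\Pi/8 .\tag{D.1}$$

Since $(\ln\chi_\alpha)'=-st_\alpha'$, the derivative of $\ln\Phi_\alpha$ is almost everywhere $(1-s)t_\alpha'$ or $(1-2s)t_\alpha'$. It is at least $cS^2$ on $[1/4,1/3]$ and at most $-cS^2$ on $[2,3]$. Applying (C.5) at $s=1/3$ and $s=2$ gives
$$\Phi_\alpha(1/4)+\Phi_\alpha(3)\le e^{-cS^2}\Pi .$$
By (C.1) and (C.2), $\Psi(t,p_\alpha(t))$ is at most $\Phi_\alpha(1/4)$ for $t<t_\alpha(1/4)$, and at most $\Phi_\alpha(3)$ for $t>t_\alpha(3)$.

The difference $p(t)-\tilde p(t)$ is at most the supremum of $p_\alpha(t)$ over inadmissible $\alpha$. Hence $\Psi(t,p-\tilde p)\le e^{-cS^2}\Pi$ for every $t$. With (C.3) and Proposition 3, this gives $\int\Psi(t,p-\tilde p)\,dt\le\Pi/8$. Finally, $\Psi(t,p)\le4\Psi(t,\tilde p)+4\Psi(t,p-\tilde p)$, which proves (D.1).

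### D.2. Gross errors of any estimator

Put $L_1=12h_0+7R+20\sqrt d$.

**Lemma 4.** *If $L\ge L_1$, then for every estimator the field average of $P_{x_c}(|\tau-x_c|\ge L/6)$ is at least $c\Pi$.*

*Proof.* We reduce estimation to a test, in the spirit of Ziv & Zakai (1969). Take cubes $\Theta_1,\Theta_2$ in opposite corners of $\Theta$, whose common side is a multiple of $h$ in $[L/4,L/3]$. Their distance is at least $L/3>2R$.

Let $A_j$ and $A_j^R$ be the averages of $e^{\ell}$ and $e^{\ell_R}$ over $\Theta_j$. Any value of $\tau$ is at distance at least $L/6$ from one of the cubes. The field average in the lemma is therefore
$$L^{-d}\,\mathbb E_\emptyset\int_\Theta e^{\ell(\alpha)}\mathbf 1\{|\tau-\alpha|\ge L/6\}\,d\alpha\ \ge\ 4^{-d}\,\mathbb E_\emptyset\min\{A_1,A_2\}.$$

Pointwise, $e^\ell\ge e^{\ell_R-1}-e^{\ell_R}\mathbf 1\{\ell-\ell_R<-1\}$. The variables $\ell_R(\alpha)$ and $\ell(\alpha)-\ell_R(\alpha)$ are independent, and $\mathbb E_\emptyset e^{\ell_R(\alpha)}=1$. By (C.7),
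$$\mathbb E_\emptyset\min\{A_1,A_2\}\ge e^{-1}\mathbb E_\emptyset\min\{A_1^R,A_2^R\}-4e^{-cS^4}.$$
In view of (C.6), it suffices to prove $\mathbb E_\emptyset\min\{A_1^R,A_2^R\}\ge c\Pi$.

Draw $N'=\lceil N\rceil$ uniform points in each cube, independently of each other and of the counts, which have law $P_\emptyset$. Let $X_j(t)$ count the points $\alpha$ drawn in $\Theta_j$ that are admissible at level $t$ and satisfy $\ell_R(\alpha)\ge t$. The variables $X_1(t)$ and $X_2(t)$ are independent, with common mean $n=N'\tilde p(t)$.

Consider $\mathbb E\,X_j(X_j-1)$. Pairs of points more than $2R$ apart have disjoint apertures and contribute at most $n^2$. For closer pairs, use Lemma 2(b) and $2\sqrt{p_\alpha p_{\alpha'}}\le p_\alpha+p_{\alpha'}$. They contribute at most
$$\frac{CN'^2\,\tilde p(t)}{|\Theta_j|}\int_{|v|\le2R}e^{-cS^2\min\{1,|v|^2\}}\,dv\le\frac{CN'^2\,\tilde p(t)}{L^dS^d}\le Cn .$$
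Thus $\mathbb EX_j^2\le n^2+Cn$.

For $n>0$, the Paley–Zygmund inequality gives $P(X_j\ge n/2)\ge c\min\{1,n\}$. On that event $X_j\ge\max\{1,n/2\}$, because $X_j$ is an integer. By independence,
$$\mathbb E\min\{X_1(t),X_2(t)\}\ge c\max\{1,n\}\min\{1,n\}^2=c\,n\min\{1,n\}.$$

Writing $e^y=\int_{-\infty}^ye^t\,dt$ shows that $A_j^R\ge N'^{-1}\int e^t\,\mathbb E[X_j(t)\mid I]\,dt$. Consequently, by (D.1),
$$\mathbb E_\emptyset\min\{A_1^R,A_2^R\}\ge\frac1{N'}\int e^t\,\mathbb E\min\{X_1(t),X_2(t)\}\,dt\ge c\int\Psi(t,\tilde p(t))\,dt\ge c\Pi .\qquad∎$$

### D.3. Small errors of any estimator

**Lemma 5.** *For every estimator, the field average of $\mathbb E_{x_c}\min\{|\tau-x_c|^2,4d\}$ is at least $\overline{\sigma_{CR}^2}-C\eta$.*

*Proof.* We localize the weighted van Trees inequality (Gill & Levit 1995). Write $x$ for the true position. Let $\hat\tau$ be a bounded estimator, and let $\zeta$ be a Lipschitz function on $\mathbb R^d$ vanishing outside $\Theta$. Let $v$ be $\zeta^2$ times the $k$th column of $\mathcal I^{-1}$. Integration by parts gives
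$$\int\mathbb E_x\big[(\hat\tau-x)_k\,(\operatorname{div}v+v\cdot\nabla\ell(x))\big]\,dx=\int\zeta^2(\mathcal I^{-1})_{kk}\,dx .$$
On $\{\zeta\ne0\}$, apply $a^2\ge2ab-b^2$ with $a=\zeta(\hat\tau-x)_k$ and $b=(\operatorname{div}v+v\cdot\nabla\ell)/\zeta$. Here
$$\mathbb E_xb^2=\zeta^2(\mathcal I^{-1})_{kk}+(\operatorname{div}v)^2/\zeta^2 .$$
By (B.1) and (B.4), $\mathcal I^{-1}$ and its gradient are $O(S^{-2})$. Summing over $k$,
$$\int\zeta^2\,\mathbb E_x|\hat\tau-x|^2\,dx\ge\int\zeta^2\sigma_{CR}^2\,dx-CS^{-4}\int(\zeta^2+|\nabla\zeta|^2)\,dx .\tag{D.2}$$

Let $\omega(x)=\min\{1,S\operatorname{dist}(x,\Theta^c)\}$. For $j\in\mathbb Z^d$, put
$$\zeta_j(x)=\omega(x)\prod_{k=1}^d\cos\big(\pi(x-j)_k/2\big)$$
on the cube $j+[-1,1]^d$, and $\zeta_j=0$ elsewhere. Then $\sum_j\zeta_j^2=\omega^2$ and $\sum_j|\nabla\zeta_j|^2\le C(1+|\nabla\omega|^2)$.

Let $\hat\tau_j$ be the projection of $\tau$ onto that cube. For $x$ in the cube, $|\hat\tau_j-x|^2\le\min\{|\tau-x|^2,4d\}$. Sum (D.2) over the pairs $(\zeta_j,\hat\tau_j)$. The set $\{x\in\Theta:\omega<1\}$ has volume at most $CL^{d-1}/S$, and $|\nabla\omega|\le S$. The sum of the right-hand sides is therefore at least
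$$\int_\Theta\sigma_{CR}^2\,dx-C\big(L^dS^{-4}+L^{d-1}S^{-3}\big).$$
Divide by $L^d$. ∎

### D.4. Conclusion

If $L\ge L_1$, every $y\ge0$ satisfies
$$y^2\ge\min\{y^2,4d\}+\frac{L^2}{72}\mathbf 1\{y\ge L/6\}.$$
Lemmas 4 and 5 then give (5).

Suppose $L<L_1\le S^C$. By (H3), $D_\alpha(1/2)\ge\frac18\sum_iBa_i^2\ge cS^2$. Hence $\mathcal E\ge cS^2-d\ln L$, and Proposition 3 gives $L^2\Pi\le S^{-4}$. In this case (5) follows from Lemma 5 alone. ∎

### D.5. Proof of the corollaries

The average $\overline{\sigma_{CR}^2}$ is of order $S^{-2}$, and $S^2\eta\to0$. In Corollary 1, statement 1 trivially implies statement 2. Statement 2 implies statement 3 by (5), and statement 3 implies statement 1 by (4) and (5).

For Corollary 2, note that
$$\mathcal E-2\ln L=\min_\alpha\max_{1/2\le s\le1}\frac{D_\alpha(s)-(2s+d(1-s))\ln L}{s}.$$
As a function of $\ln L$, this vanishes at $\ln L_*$ and has all difference quotients at most $-2$. Thus $L^2e^{-\mathcal E}\le(L/L_*)^2$ for $L\le L_*$, and $L^2e^{-\mathcal E}\ge(L/L_*)^2$ for $L\ge L_*$. Part 1 now follows from Theorem 3, and part 2 from Proposition 3 and Theorem 4. ∎
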